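# Reciprocity or Instability: Classifying Cardinality-Invariant Policies for Mobile PDE Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared neural operator policy trained on a few actuators can often control a partial differential equation (PDE) with many more. We ask which policies can be given to *arbitrarily many moving* agents. We answer this for the linearized closed loop with Gaussian actuators and local sensing, on periodic domains of dimension at least two, assuming that an agent somewhere senses its own actuator. If the policy is one positive definite stencil times a nonnegative gain, no swarm ever raises the growth rate of the PDE. For every other policy, at most $M$ agents with speed at most $v\le1$ can force a growth rate of at least $c(Mv^2)^{1/3}$ once $Mv^2$ is large. Thus no positive speed limit is safe. The exponent is sharp: explicit policies are stable for every static swarm, yet tolerate only order $v^{-2}$ moving agents.

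## 1 Introduction

In the CINOC framework (Zanotta et al., 2026), each agent reads a local patch of a field, evaluates a shared DeepONet, and injects a Gaussian source. Agents may move, and their sources add without division by the population size. The trained policies transfer to swarms between 1.3 and 64 times their training size. The authors attribute this to self-normalization: agents feel each other through the field and reduce their output.

Adding agents also raises the loop gain, and moving them makes the loop time-dependent. So we ask: **which shared policies remain safe for every population size when the agents move, however slowly?** One might expect that safety of all static placements would be enough. It is not.

**Contributions:**

**(1) A classification.** The growth rate is bounded over all slow swarms exactly when the linearized policy is a fixed positive definite stencil times a nonnegative gain. The trunk network may change the strength of the stencil, but not its shape.

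**(2) A sharp cube-root law.** Every other policy has worst-case growth rate at least $c(Mv^2)^{1/3}$. We prove a matching upper bound for a class of policies that no static swarm can destabilize.

**(3) Reciprocity on general domains.** For analytic actuator-to-sensor kernels satisfying two rank conditions, bounded growth forces symmetry up to rescaling the sensors. This step uses neither Gaussians nor periodicity.

## 2 Related Work

**Shared Policies for PDE Control:** Zanotta et al. (2026) prove convergence of policy gradients under $1/M$-normalized forcing. Their support for transfer under unnormalized forcing is empirical and conjectural. Bamieh et al. (2002) and Peitz et al. (2024) use translation invariance as a design principle, whereas we derive it from stability. Emerick et al. (2026) prove limitations of local controllers when the controlled quantity is the swarm's own density.

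**Passivity and Its Converse:** Energy arguments give sufficient conditions for collocated mobile networks (Demetriou, 2010) and for stabilization by finitely many local measurements (Azouani & Titi, 2014). Our sufficiency proofs adapt these arguments. Converse passivity theorems assume stability against all passive systems (Khong & van der Schaft, 2018). Our adversary chooses only the number of agents and their slow paths. For general switched systems, stability does not imply a common quadratic Lyapunov function (Dayawansa & Martin, 1999).

**Slow Variation and Geometric Amplification:** Slowly varying systems inherit uniform frozen-time stability, at speeds depending on bounds for the coefficients (Desoer, 1969). Here those bounds grow with $M$. Our instability is a form of amplification by a complex geometric phase (Garrison & Wright, 1988), which Lane et al. (2025) showed can overcome damping. Ozawa & Schomerus (2024) characterize path-independent amplification by vanishing imaginary Berry curvature, and give symmetries that suffice for it. Our rigidity argument goes the other way, from vanishing curvatures to symmetry.

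To our knowledge, earlier work gives neither a necessary and sufficient condition on a shared local policy for mobile swarms nor the joint dependence of instability on population and speed.

## 3 Problem Formulation

Let $\Omega=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$. The uncontrolled error evolves under a real Fourier multiplier $A$:
$$Ae^{in\cdot x}=a_ne^{in\cdot x},\qquad |a_n|\le C(1+|n|)^q,\qquad \alpha:=\sup_n\operatorname{Re}a_n<\infty ,$$
where $q\ge0$. This covers heat flow, constant-coefficient advection-diffusion, and the Fisher-KPP and Kuramoto-Sivashinsky equations linearized at constant equilibria. We work in $H=H^r(\Omega)$ with $r>d/2+q+1$, which permits point sensors.

An actuator at $y$ is the periodized Gaussian
$$b_y(x)=\sum_n\hat b_ne^{in\cdot(x-y)},\qquad \hat b_n=(2\pi)^{-d}e^{-\sigma^2|n|^2/2}.$$
An agent at $x$ applies the intensity $-k_x(z)$, where
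$$k_x(z)=\sum_{j=1}^P t_j(x)\int z(x+\eta)\,\kappa_j(d\eta).\tag{1}$$
The $t_j$ are real-analytic. The *stencils* $\kappa_j$ are finite signed measures supported in a field of view $[-R,R]^d$ with $R<\pi$. We may take them linearly independent. We write $\hat\kappa(n)=\int e^{in\cdot\eta}\kappa(d\eta)$.

By the chain rule, the linearization of a CINOC policy $\chi(\mathrm{Br}(z^{\rm patch})\cdot\mathrm{Tr}(x))$ has the form (1). Here we take a policy that vanishes at zero error, with differentiable branch and analytic trunk and head.

Agents on paths $\xi_i(t)$ give the closed loop
$$\partial_tz=Az-\sum_i b_{\xi_i(t)}\,k_{\xi_i(t)}(z).\tag{2}$$
Its worst-case growth rate is
$$\Lambda(M,v)=\sup\ \limsup_{t\to\infty}\frac1t\log\|z(t)\|.$$
The supremum is over initial data in $H$ and swarms of at most $M$ agents with $v$-Lipschitz paths. The empty swarm gives $\Lambda\ge\alpha$.

The *interaction kernel* $g(x,y)=k_x(b_y)$ is the reading at $x$ of an actuator at $y$. **We assume throughout that $g(x,x)\not\equiv0$.** Constants $c,C>0$ may depend on the PDE and the policy, but never on the swarm.

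## 4 Methodology

We probe a policy with two kinds of clusters.

**Pins.** Many agents parked at a few points $E$ drive the readings there to zero, provided their fast dynamics is stable. Other agents then interact through a Schur complement $g_E$ of $g$ (Appendix A).

**Dipoles.** Split the cluster at $x\in E$ into two halves at $x\pm\varepsilon p(\omega t)$, with $p$ periodic. The pair also senses and actuates a derivative in the direction $p$. In the time variable $\theta=\omega t$, the reduced dynamics is
$$\zeta'=-pp^\top S_E\,\zeta,\qquad S_E=\nabla_1\nabla_2^\top g_E(x,x).$$
Whenever $S_E$ is not symmetric, some $p$ makes this system unstable.

**Scaling.** The dipole has gain of order $M\varepsilon^2$ and speed of order $\varepsilon\omega$. Setting $M\varepsilon^2\approx\omega$ and $\varepsilon\omega\approx v$ gives $\omega\approx(Mv^2)^{1/3}$. Slow agents on a small orbit thus change the feedback quickly.

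## 5 Theoretical Analysis

### 5.1 Classification of Cardinality-Invariant Policies

Call a policy **positive reciprocal** if
$$k_x(z)=\gamma(x)\int z(x+\eta)\,\kappa(d\eta),\qquad \gamma\ge0,\qquad \hat\kappa(n)\ge0\ \text{ for all }n .$$
In particular, $\kappa$ is even.

**Theorem 5.1 (Reciprocity or Instability).**

*(a) If the policy is positive reciprocal, then every swarm of $M$ agents, at any speed, satisfies*
$$\|z(t)\|\le(1+CMt)\,e^{\alpha t}\|z(0)\|.$$
*Hence $\Lambda(M,v)=\alpha$ for all $M$ and $v$.*

*(b) Otherwise,*
$$\Lambda(M,v)\ge c\,(Mv^2)^{1/3}\qquad\text{whenever }0<v\le1\text{ and }Mv^2\ge C.\tag{3}$$

*Proof sketch.* The full proof is in Appendices B.1–B.3.

**Probing:** If (3) fails, no static placement is unstable at high gain, and $S_E$ is symmetric for generic sets of up to three pins.

**Reciprocity:** These symmetries force $g(x,y)=\gamma(x)s(x,y)$ with $s$ symmetric.

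**Locality:** For Gaussian actuators, symmetry makes the position-dependent part of the rescaled stencil decay exponentially in one Fourier direction. A finite field of view then forces that part to vanish.

**Significance:** The weak requirement $\sup_M\Lambda(M,v)<\infty$ at one speed $v>0$ implies $\Lambda\equiv\alpha$ at all speeds. No amount of diffusion or damping in $A$ changes which policies qualify.

### 5.2 The Cube-Root Law

**Theorem 5.2 (Sharpness).** *Suppose all $a_n$ are real and $k_x(z)=\int z(x+\eta)\kappa(d\eta)$. Suppose that for some $0<\vartheta<1$,*
$$|\operatorname{Im}\hat\kappa(n)|\le\vartheta\operatorname{Re}\hat\kappa(n)\quad\text{for all }n.$$
*Then $\Lambda(M,v)\le\alpha+C(Mv^2)^{1/3}$ for all $M$ and all $v\ge0$.*

*Proof sketch.* A sector estimate bounds the frozen loop uniformly in the number and positions of agents. We patch these bounds over time intervals of length of order $(Mv^2)^{-1/3}$. The full proof is in Appendix B.4.

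**Significance:** Suppose also that $\alpha<0$ and that $\kappa$ is not even. Then every static swarm is stable. By the two theorems, the largest $M$ with $\Lambda(M,v)<0$ has exact order $v^{-2}$ as $v\to0$.

### 5.3 Stabilization of Unstable PDEs

The safe class contains useful controllers.

**Proposition 5.3.** *Suppose $\operatorname{Re}a_n\to-\infty$, and the policy is positive reciprocal with $\gamma>0$ and all $\hat\kappa(n)>0$. For every $\lambda>0$ there are $N$ and $C_\lambda$ with the following property. If each cell of the uniform $N^d$-cell grid contains an agent at all times, then*
$$\|z(t)\|\le C_\lambda Me^{-\lambda t}\|z(0)\|.$$

The proof is in Appendix B.5.

## 6 Examples and Discussion

**Gradient features.** CINOC supplies its branch network with the error and its finite differences. For small $\eta\neq0$, consider
$$k_x(z)=z(x)+\tfrac14\big(z(x+\eta)-z(x-\eta)\big),\qquad A=\nu\nabla^2-1 .$$
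Here $\hat\kappa(n)=1+\frac i2\sin(n\cdot\eta)$, so Theorems 5.1(b) and 5.2 both apply. We get $\Lambda(M,0)=-1$ for every $M$, while $\Lambda(M,v)\asymp(Mv^2)^{1/3}$ in the range of (3). No stability test on static swarms detects this failure.

**Position encoding.** The policy
$$k_x(z)=z(x)+\tfrac14\cos(x_1)\big(z(x+\eta)+z(x-\eta)\big)$$
has an even, positive definite stencil at every point. Its shape varies with $x$, so it still obeys (3).

**A safe architecture.** Let the linear part of the branch be $\kappa=\mu*\check\mu$, where $\mu$ is a learned stencil in half the field of view and $\check\mu$ is its reflection. Let the trunk supply one nonnegative gain. Then $\hat\kappa=|\hat\mu|^2$, and Theorem 5.1(a) holds for all values of the weights.

**Self-normalization.** Feedback through the field does not by itself make a fixed policy transferable to all swarms. This does not contradict the finite-range experiments of Zanotta et al. (2026). Nor does it decide their conjecture about policies reoptimized for each $M$.

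## 7 Conclusion

Within the class (1), safety for arbitrarily large mobile swarms is equivalent to positive reciprocity. Every other policy admits growth at rate at least $c(Mv^2)^{1/3}$, and this bound is sharp.

The results concern the linearized loop and worst-case paths. They do not cover saturation or a fixed minimum distance between agents, and a particular trained velocity head need not generate the destabilizing paths. We have not estimated the constants in (3). Dimension one and policies with $g(x,x)\equiv0$ are not treated.

## Appendix A. Mathematical Preliminaries

### A.1 Analytic Kernels and Schur Complements

*Generic* means on an open dense set. On a connected manifold, an analytic function that is not identically zero is generically nonzero.

The *rank* of a kernel $g$ is the dimension of the span of the functions $g(x,\cdot)$. For $E=(x_1,\dots,x_N)$, put $G_E=[g(x_i,x_j)]$ and $\Delta_N(E)=\det G_E$. If $G_E$ is invertible, define
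$$g_E(y,w)=g(y,w)-g(y,E)\,G_E^{-1}g(E,w),\qquad S_E=\nabla_1\nabla_2^\top g_E(x_1,x_1).$$
The kernel $g_E$ vanishes when either argument lies in $E$. If $g_E\equiv0$, then $g$ has rank at most $N$.

For another tuple $F$, write $[g_E]_F$ for the matrix of $g_E$ on $F$. Block elimination gives
$$\det G_{(E,F)}=\det G_E\,\det[g_E]_F .$$
When this is nonzero, $(g_E)_F=g_{(E,F)}$, and the $F$-block of $G_{(E,F)}^{-1}$ is $[g_E]_F^{-1}$.

### A.2 The Cycle Identity

The cycle identity of Kolmogorov (1936) is
$$g(x,y)g(y,w)g(w,x)=g(x,w)g(w,y)g(y,x).\tag{4}$$
Call a matrix *symmetrizable* if it is an invertible diagonal matrix times a symmetric matrix. The order of the factors is immaterial, and the class is closed under inversion. Symmetrizable matrices satisfy (4). Conversely, suppose $G$ satisfies (4) and has nonzero off-diagonal entries. Dividing row $i\ne1$ by $G_{i1}/G_{1i}$ then makes it symmetric.

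## Appendix B. Full Theoretical Proofs

### B.1 Reciprocity on General Domains

In this subsection, $\Omega$ is $\mathbb T^d$ or a connected open subset of $\mathbb R^d$, with $d\ge2$. The space $H$ is any real Hilbert space, complexified for spectral arguments. Solutions of (2) are mild solutions.

**Theorem B.1.** *Assume:*

- **(H1) Regularity.** *$A$ generates a strongly continuous semigroup with $\|e^{tA}\|\le e^{\alpha t}$. Also $b\in C^1(\Omega;H)$ and $k\in C^1(\Omega;H^*)$. The functionals $k_xA$ extend boundedly to $H$, locally uniformly in $x$.*
- **(H2) Analyticity.** *$g(x,y)=k_x(b_y)$ is analytic, and $g(x,x)\not\equiv0$.*
- **(H3) Rank.** *$g$ has infinite rank. For some $x$, the functions $g(x,\cdot)$, $\partial_{x_1}g(x,\cdot)$ and $\partial_{x_2}g(x,\cdot)$ are linearly independent.*

*If (3) fails for every choice of constants, then no $G_E$ has an eigenvalue with negative real part, and $g$ satisfies (4).*

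We first prove three lemmas. For a tuple $E$, let $B:\mathbb R^N\to H$ have columns $b_{x_i}$ and let $K:H\to\mathbb R^N$ have rows $k_{x_i}$. Thus $G_E=KB$.

**Lemma B.2 (Static Clusters).** *If some $G_E$ has an eigenvalue $-\mu_0$ with $\operatorname{Re}\mu_0>0$, then $\Lambda(M,0)\ge cM$ for large $M$. In particular, (3) holds.*

*Proof.* Put $m$ agents at each point of $E$. As $m\to\infty$,
$$\det\big(I+K(\mu-A/m)^{-1}B\big)\to\det(I+G_E/\mu)$$
locally uniformly on $\operatorname{Re}\mu>0$. By Hurwitz's theorem, the left side has zeros $\mu_m\to\mu_0$. Take a corresponding null vector $u\ne0$ and put $z=(\mu_m-A/m)^{-1}Bu$. Then $Kz=-u\ne0$ and $(A-mBK)z=m\mu_mz$. Choose $m=\lfloor M/N\rfloor$. ∎

**Lemma B.3 (Reduced Dipole).** *If a real matrix $S$ is not symmetric, there is a smooth periodic $p$ such that $\zeta'=-pp^\top S\zeta$ has a Floquet multiplier of modulus greater than one.*

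*Proof.* Write $S(e,f)=e^\top Sf$. If $S(e,e)<0$ for some $e$, take $p\equiv e$ and $\zeta(0)=e$. Otherwise the symmetric part of $S$ is positive semidefinite. Choose a plane on which $S$ is not symmetric.

Suppose first that the plane has a basis $e,f$ with $S(e,e)=0$. Then $S(e,f)=-S(f,e)\ne0$. Let $p$ consist of a smooth pulse along $f$ followed by one along $e$. For any $\tau>0$, suitable amplitudes give the period map
$$e^{-\tau ee^\top S}e^{-ff^\top S}=(I-\tau ee^\top S)(I-c_fff^\top S),\qquad c_f>0 .$$
Its trace is $d-c_fS(f,f)-\tau c_fS(e,f)^2$. For large $\tau$, its spectral radius therefore exceeds one.

In the remaining case, choose a basis $e_1,e_2$ of the plane that is orthonormal for the symmetric part, with $a=S(e_1,e_2)>0$. Put
$$e=e_1\cos\theta+e_2\sin\theta,\qquad f=e',\qquad p=\sqrt\Gamma\,e .$$
For $\zeta=\zeta_1e+\zeta_2f$, the equation becomes $\zeta_2'=-\zeta_1$ and $\zeta_1'=\zeta_2-\Gamma(\zeta_1+a\zeta_2)$. Hence
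$$\zeta_2''+\Gamma\zeta_2'+(1-\Gamma a)\zeta_2=0 .$$
This has an exponentially growing solution when $\Gamma>1/a$. ∎

**Lemma B.4 (Realization by Slow Agents).** *Let $D=\operatorname{diag}(d_1,\dots,d_N)$ have positive integer entries. Suppose all eigenvalues of $G_ED$ have positive real part. If $S_E$ is not symmetric, then (3) holds.*

*Proof.*

**Step 1: The Swarm.** Apply Lemma B.3 to $d_1S_E$. This gives $p$, a period $T$, and a multiplier $\mu_0$ with $|\mu_0|>1$. Set
$$L=1+\max|p'|,\qquad m=\Big\lfloor\frac{M}{2\sum_id_i}\Big\rfloor,\qquad \omega=\Big(\frac{2mv^2}{L^2}\Big)^{1/3},\qquad \varepsilon=\frac v{L\omega}.$$
Then $2m\varepsilon^2=\omega$ and $\varepsilon\le1/\omega$. Park $2md_i$ agents at $x_i$ for $i\ge2$. Put $md_1$ agents on each of the paths $x_1\pm\varepsilon p(\omega t)$. All speeds are at most $v$.

Let $b_\pm,k_\pm$ be the actuator and sensor on these two paths, and put
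$$\beta_\varepsilon=\frac{b_+-b_-}{2\varepsilon},\qquad \ell_\varepsilon=\frac{k_+-k_-}{2\varepsilon}.$$
Obtain $B_\varepsilon,K_\varepsilon$ from $B,K$ by replacing the first column and row with $(b_++b_-)/2$ and $(k_++k_-)/2$. In the variable $\theta=\omega t$, equation (2) is exactly
$$z'=\omega^{-1}Az-B_\varepsilon u-d_1\beta_\varepsilon\ell_\varepsilon z,\qquad u=\varepsilon^{-2}Dy,\qquad y=K_\varepsilon z.\tag{5}$$

Below, limits are taken as $\omega\to\infty$. They are uniform in $0<\varepsilon\le1/\omega$, $\theta\in[0,T]$ and $\|z_0\|\le1$. In norm,
$$B_\varepsilon\to B,\qquad K_\varepsilon\to K,\qquad \beta_\varepsilon\to\beta:=p\cdot\nabla b_{x_1},\qquad \ell_\varepsilon\to\ell:=p\cdot\nabla k_{x_1}.$$

**Step 2: Uniform Bounds.** By (H1), $K_\varepsilon'$ and $K_\varepsilon A$ are uniformly bounded. So
$$y'=-\varepsilon^{-2}K_\varepsilon B_\varepsilon Dy+O(\|z\|).$$
A fixed strict quadratic Lyapunov function for $-G_ED$ also works for $-K_\varepsilon B_\varepsilon D$ when $\omega$ is large. Therefore
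$$|y(\theta)|\le Ce^{-c\theta/\varepsilon^2}+C\int_0^\theta e^{-c(\theta-s)/\varepsilon^2}\|z(s)\|\,ds .$$
Integration gives $\int_0^\theta|u|\le C+C\int_0^\theta\|z\|$. Duhamel's formula for (5) and Grönwall's inequality now yield
$$\sup_{[0,T]}\|z\|+\int_0^T|u|\le C,\qquad |y(\theta)|\le C\big(e^{-c\theta/\varepsilon^2}+\varepsilon^2\big).\tag{6}$$

**Step 3: The Period Map.** Put $\tilde z=z-e^{\theta A/\omega}z_0+z_0$. The operators $e^{\theta A/\omega}$ and their adjoints converge to $I$ uniformly on compact sets. Hence $K(z-\tilde z)=o(1)$ and $\ell(z-\tilde z)=o(1)$. By (6) and Duhamel's formula,
$$\tilde z(\theta)=z_0-B\int_0^\theta u-d_1\int_0^\theta\beta\ell\tilde z+o(1).$$
Let $\Pi=I-BG_E^{-1}K$, so that $\Pi B=0$. We have $(I-\Pi)\tilde z=BG_E^{-1}y+o(1)$. By (6), this tends to zero in $L^1(0,T)$ and at $\theta=T$. Thus
$$\Pi\tilde z(\theta)=\Pi z_0-d_1\int_0^\theta\Pi\beta\,\ell\,\Pi\tilde z+o(1).$$
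Define $U_0z_0=w(T)$, where $w'=-d_1\Pi\beta\ell w$ and $w(0)=\Pi z_0$. Grönwall's inequality gives $\tilde z(T)=U_0z_0+o(1)$. With $J=e^{TA/\omega}$, the period map $U$ of (5) therefore satisfies
$$\|(U-J)-(U_0-I)\|\to0 .\tag{7}$$

The operator $U_0-I$ has finite rank. Let $W=\Pi\nabla b_{x_1}:\mathbb R^d\to H$, so that $\nabla k_{x_1}W=S_E$. If $\zeta'=-d_1pp^\top S_E\zeta$, then $W\zeta$ solves the equation for $w$.

Let $\zeta_0$ be a Floquet eigenvector for $\mu_0$. Then $S_E\zeta_0\ne0$, since otherwise $\zeta$ would be constant. So $W\zeta_0\ne0$, and $\mu_0$ is an eigenvalue of $U_0$.

**Step 4: Persistence of the Multiplier.** Fix $1<\varrho<|\mu_0|$. Choose a closed disc centered at $\mu_0$, lying in $\{|\mu|>\varrho\}$ and containing no other spectrum of $U_0$. Since $\|J\|\le e^{\alpha T/\omega}$, the operator $\mu-J$ is uniformly invertible on the disc for large $\omega$.

By (7), the finite rank of $U_0-I$, and the strong convergence $J\to I$,
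$$F(\mu):=I-(\mu-J)^{-1}(U-J)\ \longrightarrow\ \frac{\mu-U_0}{\mu-1}$$
in norm, uniformly on the disc. The limit is invertible on the boundary and has a kernel at the center.

If $F$ were invertible on the whole disc, the maximum principle would bound $\|F(\mu_0)^{-1}\|$ by a fixed constant. This is impossible for large $\omega$. Since $\mu-U=(\mu-J)F(\mu)$, the spectral radius of $U$ exceeds $\varrho$.

By the uniform boundedness principle, $\varrho^{-n}\|U^nz_0\|$ is unbounded for some $z_0$. Hence $\Lambda(M,v)\ge\omega T^{-1}\log\varrho$, which gives (3). ∎

*Proof of Theorem B.1.* By Lemma B.2, no $G_E$ has an eigenvalue with negative real part. In particular, every $\Delta_N$ is nonnegative. We also have:

> $(*)$ If $|E|\le3$ and all principal minors of $G_E$ are positive, then $S_E$ is symmetric.

For $|E|\le2$, apply Lemma B.4 with $D=I$. For $|E|=3$, take $D=\operatorname{diag}(n,1,1)$, in the manner of Fisher & Fuller (1958). Let $e_1,e_2,e_3$ be the elementary symmetric functions of the eigenvalues of $G_ED$. All three are positive and of order $n$. So the Routh–Hurwitz condition $e_1e_2>e_3$ holds for large $n$, and Lemma B.4 applies.

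**Step 1: Generic Base Points.** For $g(x,x)>0$, write
$$h=g_{(x)},\qquad S=S_{(x)},\qquad \varphi(y)=\nabla_1h(x,y),\qquad \psi(y)=\nabla_2h(y,x).$$
We claim that generic $x$ has three properties.

*(i) $h(y,y)\not\equiv0$.* It suffices to show $\Delta_2\not\equiv0$. Otherwise, the eigenvalues $\lambda_i$ of each $3\times3$ matrix $G_E$ have $e_2=0$, and
$$-\Delta_3=e_1e_2-e_3=\prod_{i<j}(\lambda_i+\lambda_j)\ge0 .$$
So $\Delta_3\equiv0$, which gives $h(y,w)h(w,y)\equiv0$. By analyticity $h\equiv0$, contradicting infinite rank.

*(ii) The vectors $\varphi(y)$ do not all lie on one line.* We have $\varphi_j=\partial_{x_j}g(x,\cdot)-c_jg(x,\cdot)$ for constants $c_j$. The independence in (H3) is witnessed by an analytic determinant, so it holds generically. It makes $\varphi_1$ and $\varphi_2$ independent functions.

*(iii) $\psi\not\equiv0$.* This is an open condition. If it failed on a ball, all the functions $g(y,\cdot)$ would solve one system $\nabla f=f\,a(x)$ there. They would then be proportional on the ball, and hence everywhere. This contradicts infinite rank.

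Fix such an $x$.

**Step 2: Two Pins.** By $(*)$, $S$ is symmetric. For generic $y$, so is
$$S_{(x,y)}=S-\frac{\varphi(y)\psi(y)^\top}{h(y,y)} .$$
Thus $\varphi\psi^\top$ is symmetric everywhere. On the open dense set $Y$ where both vectors are nonzero, $\psi=\lambda\varphi$ for a continuous nonvanishing scalar function $\lambda$.

**Step 3: Three Pins.** Let $\delta(y,w)=h(y,y)h(w,w)-h(y,w)h(w,y)$. For $y\in Y$,
$$\delta(y,x+\varepsilon e)=\varepsilon^2e^\top\big[h(y,y)S-\lambda(y)\varphi(y)\varphi(y)^\top\big]e+O(\varepsilon^3).$$
If $\delta\equiv0$, the symmetric matrix in brackets vanishes. Then $S$ has rank one and every $\varphi(y)$ lies in its range, contradicting (ii).

So $(*)$ applies to $(x,y,w)$ for generic $(y,w)$. Using subscripts for evaluation,
$$S_{(x,y,w)}=S-\frac{h_{ww}\varphi_y\psi_y^\top+h_{yy}\varphi_w\psi_w^\top-h_{yw}\lambda_w\varphi_y\varphi_w^\top-h_{wy}\lambda_y\varphi_w\varphi_y^\top}{\delta(y,w)} .$$
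By (ii), $\varphi_y$ and $\varphi_w$ are generically independent. Symmetry forces the last two coefficients to agree. By continuity,
$$h(y,w)\lambda(w)=h(w,y)\lambda(y)\qquad\text{on }Y\times Y.\tag{8}$$
In particular, $g_{(x)}$ satisfies (4) on all triples.

**Step 4: Four Points.** We show $\Delta_4\not\equiv0$. Choose $E=(x,y,w)$ with $y,w\in Y$ and $\delta(y,w)>0$. Taking a Schur complement in (8) shows that $g_E(a,a')\lambda(a')$ is symmetric on $Y\times Y$.

Suppose $\Delta_4\equiv0$. Then $g_E$ has zero diagonal, and $\Delta_5\ge0$ gives
$$0\ge g_E(a,a')g_E(a',a)=g_E(a,a')^2\,\lambda(a')/\lambda(a).$$
On a ball in $Y$, the function $\lambda$ has one sign, so $g_E$ vanishes there. Hence $g_E\equiv0$, contradicting infinite rank.

**Step 5: Removing the Base Point.** Take a generic quadruple $E$. Each of its points has the properties of Step 1, and $G_E$ is invertible. No Schur complement of $g$ vanishes identically. So we may assume that all off-diagonal entries are nonzero, both in $G_E^{-1}$ and in the matrix of each $g_{(x_i)}$ on the other three points.

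By Step 3 and Appendix A.2, these four $3\times3$ matrices are symmetrizable. Their inverses are the four principal $3\times3$ blocks of $G_E^{-1}$. Thus $G_E^{-1}$ satisfies (4) on every triple and is symmetrizable. So is $G_E$. By density, $g$ satisfies (4) everywhere. ∎

### B.2 Locality Forces a Single Stencil

*Proof of Theorem 5.1(b).* Return to the setting of Section 3. Hypothesis (H1) follows from Sobolev embedding. For (H2), note that
$$g(x,y)=\sum_jt_j(x)\phi_j(x-y),\qquad \phi_j(x)=\sum_n\hat b_n\hat\kappa_j(n)e^{in\cdot x}.$$
The $\phi_j$ are analytic and linearly independent.

**Step 1: Verification of (H3).** The $b_y$ span a dense subspace of $H$, so we may test independence on the functionals $k_x$.

Suppose their span is finite-dimensional. Finitely many Fourier modes then separate it, so $x\mapsto k_x(f)$ is analytic for every $f$. If $f$ has small support, this function vanishes on an open set because $R<\pi$. It therefore vanishes identically. A partition of unity gives $k\equiv0$, a contradiction.

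Suppose next that $k_x,\partial_1k_x,\partial_2k_x$ are dependent everywhere. Work on a small open set where $k_x\ne0$ and their span has maximal dimension. Cramer's rule gives a nonvanishing analytic vector field $V$ and an analytic function $a$ with $V\cdot\nabla k_x=a(x)k_x$. Along an integral curve, $k_x$ is constant up to a nonzero factor.

So the span of the $\kappa_j$ contains infinitely many small translates of one nonzero measure. These translates are linearly independent, because their Fourier transforms on $\mathbb R^d$ are distinct exponentials times one nonzero entire function. This is a contradiction.

Now assume (3) fails for every choice of constants, so that Theorem B.1 applies.

**Step 2: A Global Symmetrization.** Choose $x_0$ with $g(x_0,x_0)>0$. On the open dense set $Y_0$ where $g(x,x_0)g(x_0,x)\ne0$, put
$$\gamma(x)=\frac{g(x,x_0)}{g(x_0,x)},\qquad \tau_j=\frac{t_j}{\gamma},\qquad s(x,y)=\sum_j\tau_j(x)\phi_j(x-y).$$
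By (4), $s$ is symmetric on $Y_0\times Y_0$.

Given any $x_*\in\Omega$, choose $y_1,\dots,y_P\in Y_0$ with $[\phi_j(x_*-y_i)]$ invertible. The equations
$$\sum_j\tau_j(x)\phi_j(x-y_i)=g(y_i,x)/\gamma(y_i)$$
extend each $\tau_j$ analytically near $x_*$. These extensions agree because $Y_0$ is dense. So $s$ is analytic and symmetric on $\Omega\times\Omega$.

**Step 3: The Coefficients Are Constant.** Expand $\tau_j=\sum_m\tau_{j,m}e^{im\cdot x}$ and put $\nu_m=\sum_j\tau_{j,m}\kappa_j$. Comparing the coefficients of $e^{i(m+n)\cdot x-in\cdot y}$ in $s(x,y)=s(y,x)$ gives
$$\hat\nu_m(n)\,\hat b_n=\hat\nu_m(-m-n)\,\hat b_{m+n}.\tag{9}$$
Since $b$ is Gaussian, $|\hat\nu_m(n)|\le\|\nu_m\|e^{-\sigma^2m\cdot n}$.

Fix $m\ne0$, and let $f$ be the convolution of $\nu_m$ with a smooth mollifier of small support. For fixed $\eta$, write
$$f(\eta+\theta m)=\sum_{l\in\mathbb Z}c_l\zeta^l,\qquad\zeta=e^{-i\theta}.$$
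The $c_l$ are summable, and $|c_l|\le Ce^{-\sigma^2l}$ for $l>0$. So the series is holomorphic in $1<|\zeta|<e^{\sigma^2}$ and continuous up to the unit circle.

It vanishes on an arc of that circle, because some coordinate of $\eta+\theta m$ passes through $\pi$, outside the field of view. By Schwarz reflection it vanishes identically. Hence $f=0$, and shrinking the mollifier gives $\nu_m=0$. Thus each $\tau_j$ is constant.

**Step 4: Positivity.** Put $\kappa=\sum_j\tau_j\kappa_j$ and $\phi=\sum_j\tau_j\phi_j$. By (9) with $m=0$, both are even. Some $\tau_j$ is nonzero, so $\gamma=t_j/\tau_j$ extends analytically. Then $g(x,y)=\gamma(x)\phi(x-y)$.

Since $\gamma(x_0)=1$, we have $\phi(0)>0$. Then $g(x,x)\ge0$ gives $\gamma\ge0$.

For points of $Y_0$, the matrix $G_E$ is similar to the symmetric matrix $[\sqrt{\gamma(x_i)}\,\phi(x_i-x_j)\sqrt{\gamma(x_j)}]$. It has no negative eigenvalue, so $[\phi(x_i-x_j)]$ is positive semidefinite. By density, $\phi$ is a positive definite function. Its Fourier coefficients $\hat b_n\hat\kappa(n)$ are therefore nonnegative, and the policy is positive reciprocal. ∎

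### B.3 The Energy Estimate

We use coordinates valid for any policy $k_x(z)=\gamma(x)\int z(x+\eta)\kappa(d\eta)$ with $\gamma\ge0$. Let $w_n$ be the Fourier coefficients of $z-e^{tA}z_0$, and set
$$f_n=\Big(\frac{|\hat\kappa(n)|}{\hat b_n}\Big)^{1/2}w_n,\qquad (\Phi(t)f)_i=\sqrt{\gamma(\xi_i)}\sum_n\big(\hat b_n|\hat\kappa(n)|\big)^{1/2}f_ne^{in\cdot\xi_i}.$$
Let $Q$ multiply by $Q_n=\hat\kappa(n)/|\hat\kappa(n)|$, with $Q_n=1$ where $\hat\kappa(n)=0$. Put $y_i=\sqrt{\gamma(\xi_i)}\int z(\xi_i+\eta)\kappa(d\eta)$, and let $\rho_i$ be the same reading of $e^{tA}z_0$.

The operator $\Phi(t):\ell^2\to\mathbb C^M$ is bounded, and (2) gives
$$\dot f=Af-\Phi^*y,\qquad y=\Phi Qf+\rho,\qquad f(0)=0.\tag{10}$$
For Theorems 5.1(a) and 5.2, replacing $z$ by $e^{-\alpha t}z$ reduces to $\alpha=0$. Then
$$|\rho(t)|\le C\sqrt M\|z_0\|,\qquad \|z(t)\|\le\|z_0\|+C\sqrt M\int_0^t|y|.\tag{11}$$

*Proof of Theorem 5.1(a).* Here $Q=I$, so
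$$\frac d{dt}\|f\|^2=2\sum_n\operatorname{Re}a_n|f_n|^2-|\Phi f|^2-|y|^2+|\rho|^2.\tag{12}$$
For mild solutions this holds in integrated form, by summing over modes. Since $\operatorname{Re}a_n\le0$, we get $\int_0^t|y|^2\le\int_0^t|\rho|^2\le CMt\|z_0\|^2$. Now apply (11) and Cauchy–Schwarz. ∎

### B.4 The Matching Upper Bound

*Proof of Theorem 5.2.* Use (10) with $\gamma=1$ and $\alpha=0$. Fix $\lambda>0$.

**Step 1: Frozen Swarms.** Fix a value $\Phi_0$ of $\Phi$. For $\operatorname{Re}s\ge\lambda$, consider
$$(s-A)f+\Phi_0^*y=e_2,\qquad y=\Phi_0Qf+e_1 .$$
Put $\psi=\Phi_0^*y$ and $r_n=(s-a_n)^{-1}$. Then $|r_n|\le1/\lambda$ and $f_n=r_n(e_{2,n}-\psi_n)$. Pairing the second equation with $y$ gives
$$|y|^2+\sum_nQ_nr_n|\psi_n|^2=\langle e_1,y\rangle+\sum_nQ_nr_ne_{2,n}\bar\psi_n .$$

If $\operatorname{Im}s\ge0$, the numbers $1$ and $Q_nr_n$ lie within angle $\pi/4+\arctan\vartheta<\pi/2$ of $e^{-i\pi/4}$. If $\operatorname{Im}s<0$, the same holds for $e^{i\pi/4}$. So the left side has modulus at least $c(|y|^2+\sum|r_n||\psi_n|^2)$.

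By Cauchy–Schwarz, this quantity is at most $C(|e_1|^2+\|e_2\|^2/\lambda)$. The formula for $f_n$ then gives
$$\lambda\|f\|^2+|y|^2\le C\big(|e_1|^2+\lambda^{-1}\|e_2\|^2\big),\tag{13}$$
where $C$ depends only on $\vartheta$.

The feedback has finite rank, so uniqueness implies solvability. The transfer function is thus bounded and holomorphic on $\operatorname{Re}s\ge\lambda$. By the Paley–Wiener theorem and causality, (13) also holds in the time domain, for zero initial data and every $T$, in the norms
$$\|\cdot\|_\lambda^2=\int_0^Te^{-2\lambda t}\|\cdot\|^2\,dt .$$

**Step 2: Localization in Time.** Since $\sum_n|n|^2\hat b_n|\hat\kappa(n)|<\infty$,
$$\|\Phi(t)-\Phi(t')\|\le C\sqrt M\,v\,|t-t'| .$$
Choose smooth $\chi_j$, $j\ge0$, supported in $|t-j\tau|\le\tau$, with $\sum\chi_j^2=1$ and $\sum|\chi_j'|^2\le C/\tau^2$ on $t\ge0$. Put $\Phi_j=\Phi(j\tau)$. The pair $(\chi_jf,\chi_jy)$ solves the system frozen at $\Phi_j$, with inputs
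$$e_1=(\Phi-\Phi_j)Q\chi_jf+\chi_j\rho,\qquad e_2=\chi_j'f-(\Phi-\Phi_j)^*\chi_jy .$$
Apply (13) and sum over $j$. The finite quantity $X=\lambda\|f\|_\lambda^2+\|y\|_\lambda^2$ satisfies
$$X\le C\|\rho\|_\lambda^2+C\Big(\frac1{\lambda^2\tau^2}+\frac{Mv^2\tau^2}{\lambda}\Big)X .$$

Take $\tau=C_1/\lambda$ with $C_1$ large. Then take any $\lambda>C_2(Mv^2)^{1/3}$ with $C_2$ large. The last term is at most $X/2$, so $\|y\|_\lambda\le C\|\rho\|_\lambda$, which is bounded uniformly in $T$. By (11), $\|z(t)\|=O(e^{\lambda t})$. ∎

### B.5 Stabilization

*Proof of Proposition 5.3.* Call a mode *low* if $\operatorname{Re}a_n>-\lambda-1$. There are finitely many low modes. In the coordinates of B.3, subtract from $z$ only the free evolution of the other modes of $z_0$. Identity (12) still holds, now with
$$\|f(0)\|\le C_\lambda\|z_0\|,\qquad |\rho(t)|\le C\sqrt Me^{-(\lambda+1)t}\|z_0\| .$$

The function $\sum_n(\hat b_n\hat\kappa(n))^{1/2}f_ne^{in\cdot x}$ has Lipschitz constant at most $C\|f\|$. Keep one agent in each cell, and compare the value at that agent with the mean square over the cell. This gives
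$$|\Phi f|^2\ge N^{1-d}|\Phi f|^2\ge cN\sum_n\hat b_n\hat\kappa(n)|f_n|^2-\frac CN\|f\|^2 .$$
For large $N$, we have $2\operatorname{Re}a_n-cN\hat b_n\hat\kappa(n)+C/N\le-2\lambda-1$ for every $n$. Then (12) yields
$$e^{(2\lambda+1)t}\|f(t)\|^2+\int_0^te^{(2\lambda+1)s}|y(s)|^2\,ds\le C_\lambda M\|z_0\|^2 .$$
The first term controls the low modes of $z$. The second controls the other modes through Duhamel's formula and Cauchy–Schwarz. Together they give $\|z(t)\|\le C_\lambda Me^{-\lambda t}\|z_0\|$. ∎
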